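# Exact-Comparator Online Weighted Low-Rank Approximation in Linear Time, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time needed to compete with the best fixed rank-$k$ subspace of $\mathbb R^d$ in online weighted low-rank approximation (WLRA). Write $n=k(d-k)$, let $T$ be the horizon, and let the weight matrices have spectrum in $[W/\kappa,W]$. Gogate, Lu, Woodruff, and Zhou obtain regret $O(W\sqrt{nT\log(\kappa nT)})$ in time that grows as $T^{1+n/4}$. They reach time linear in $T$ only by conceding a factor $1+\varepsilon$ to the comparator. We show that this concession is unnecessary. Our algorithm has regret $O(W\sqrt{nT\log(\kappa d)})$ against the exact comparator and expected running time $T\cdot\kappa^{n/2}d^{O(n)}$. For diagonal weights, a second implementation takes time $O(dT)+\sqrt T(\kappa d\log T)^{O(n)}$, whose leading term is the cost of reading the stream. Finally, under the randomized Exponential Time Hypothesis, no algorithm with polynomially sublinear regret runs in time $(\kappa d)^{o(n)}\operatorname{poly}(T)$. Our exponential factor is therefore optimal up to the constant in the exponent.

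## 1 Introduction

Low-rank models are often fitted to measurements of unequal reliability. Weighted low-rank approximation accounts for this by charging each error according to its weight [SJ03]. The weights destroy the spectral structure that makes ordinary low-rank approximation easy, and even the rank-one problem is NP-hard [GG11].

Gogate, Lu, Woodruff, and Zhou [GLWZ26] recently studied the online version. Let $\mathcal P_k(d)$ be the set of rank-$k$ orthogonal projectors on $\mathbb R^d$, where $1\le k<d$. On round $t$ the learner commits to $P_t\in\mathcal P_k(d)$. It then receives a vector $x_t$ and a weight matrix $W_t$, and pays $\ell_t(P_t)$, where
$$\ell_t(P)=\min_{y\in\operatorname{range}(P)}\|W_t^{1/2}(x_t-y)\|_2^2 .$$
Regret is measured against $C_{\rm WLRA}=\min_P\sum_t\ell_t(P)$. We keep their assumptions: the stream is oblivious, $\|x_t\|_2\le1$, and $\mu I\preceq W_t\preceq WI$. Throughout, $\kappa=W/\mu$, $n=k(d-k)$, and $T\ge3$.

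Their exact-comparator algorithm runs multiplicative weights on a grid in the Grassmannian. Each expert is a single subspace, so the grid must become finer as the horizon grows, and every round updates about $T^{n/4}$ experts. Their second algorithm uses a fixed grid and a convex surrogate in each cell, but the surrogate distorts the loss by a factor $1+\varepsilon$. This leaves two questions. Must the exponent of $T$ grow with the dimension when the comparator is exact? And how large must the remaining exponential factor be?

We answer both. On a cell whose size does not depend on $T$, the loss extends to a bounded holomorphic function. One randomly chosen term of its Taylor series is then a bounded unbiased estimate, and the expected cost of computing it does not depend on $T$. The sum of these estimates is a polynomial of logarithmic degree. It can be minimized globally by real algebraic methods, and a lazy learner needs to do so on only about $\sqrt T$ rounds. For the lower bound, we show that WLRA losses can read $\Omega(\log(\kappa d))$ bits from each of the $n$ coordinates of a subspace.

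**Paper organization.** Section 2 compares our bounds with the earlier ones. Section 3 describes the algorithm and its two implementations, and Section 4 states the lower bound. Related work and preliminaries are in Appendices A and B, and the proofs are in Appendices C–E.

## 2 Our Contributions

The table lists expected regret and total time, omitting constants in the regret and $\operatorname{poly}(d)$ factors in the first two running times. The letter $C$ denotes an absolute constant.

| Result | Weights | Comparator | Regret$/W$ | Total time |
|---|---|---|---|---|
| [GLWZ26, Thm. 4.1] | general | exact | $\sqrt{nT\log(\kappa nT)}$ | $(4\kappa\sqrt{2n})^n\,T^{1+n/4}$ |
| [GLWZ26, Thm. 4.2] | diagonal | $1+\varepsilon$ | $\sqrt{nT\log(96\kappa n/\varepsilon)}$ | $(48\kappa n/\varepsilon)^n\,T$ |
| Theorem 3.1 | general | exact | $\sqrt{nT\log(\kappa d)}$ | $(C\kappa n)^{n/2}\big(T+\sqrt T(\log T)^{Cn}\big)$ |
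| Theorem 3.2 | diagonal | exact | $\sqrt{nT\log(\kappa d)}$ | $O(dT)+\sqrt T(\kappa d\log T)^{O(n)}$ |

**Exact comparison in linear time.** Theorem 3.1 improves the exact-comparator theorem of [GLWZ26] under the same assumptions. The exponent of $T$ in the running time drops from $1+n/4$ to $1$, and the exponent of $\kappa$ is halved. The horizon also leaves the logarithm in the regret. Every play is a rank-$k$ subspace.

**Amortized cost proportional to the input size.** Theorem 3.2 moves the entire exponential cost into a term sublinear in $T$. For fixed $d$ and $\kappa$, the average time per round on long streams is $O(d)$ with diagonal weights and $O(d^2)$ with general weights.

**A matching computational barrier.** The barrier in [GLWZ26] excludes polynomial time. Assuming the randomized Exponential Time Hypothesis (ETH), Theorem 4.1 excludes time $(\kappa d)^{o(n)}\operatorname{poly}(T)$ at every rank. With Theorem 3.1, this identifies the necessary factor as $(\kappa d)^{\Theta(n)}$. The $d^{\Omega(n)}$ part holds even for diagonal weights within a factor two of each other.

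Our running times are expectations, totaled over the stream. Their exponents inherit a constant from a decision procedure for the reals, and we make no claim of practical efficiency.

## 3 Online WLRA in Linear Time

We rescale the weights so that $W=1$.

### 3.1 Polynomial Estimates with a Lazy Perturbed Leader

**Cells.** We use the graph charts of [GLWZ26]. For a $k$-subset $J\subseteq[d]$, let $X_J(Y)$ be the $d\times k$ matrix with $I_k$ in rows $J$ and $Y$ in the other rows. Every $k$-dimensional subspace is the column span of some $X_J(Y)$ with $Y\in[-1,1]^{(d-k)\times k}$.

Put $h=1/\lceil16\sqrt{\kappa n}\rceil$ and cut each chart into cubes of side $2h$. The resulting set $\mathcal C$ of cells has size
$$M=\binom dk h^{-n}\le(34\sqrt{\kappa n})^n .$$
The decision set is $\mathcal K=\mathcal C\times[-1,1]^n$. If $c$ lies in chart $J$ and has center $\bar Y$, the point $z=(c,Z)$ represents the span of $X_J(\bar Y+hZ)$. We write $\ell_t(z)$ for its loss. We embed $\mathcal K$ in $\mathbb R^{M+n}$ by $v(c,Z)=(e_c,Z/\sqrt n)$.

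**Estimates.** Let $D=\lceil\log_2T\rceil$, and let $\ell_{t,j}(c,Z)$ be the homogeneous part of degree $j$ in the Taylor series of $\ell_t(c,\cdot)$ at $0$. On round $t$ we draw $j\ge0$ with probability $2^{-j-1}$ and set
$$f_t=2^{j+1}\ell_{t,j}\ \text{ if } j\le D,\qquad f_t=0\ \text{ otherwise}. \tag{1}$$
There are $N=\binom{n+D}{n}\le(D+1)^n$ monomials of degree at most $D$. We identify a function that is a polynomial of degree at most $D$ on each cell with its coefficient vector in $\mathbb R^{MN}$.

**Lazy updates.** The learner minimizes a Gaussian perturbation of the accumulated estimates. As in the lazy leader of Kalai and Vempala [KV05], it first rounds the coefficients to a randomly shifted lattice. It optimizes again only when the rounded vector moves.

> **Algorithm 1: Lazy polynomial leader**
>
> 1. Set $\sigma=60\sqrt T$, $B=\sqrt T/N$, and $S_0=0$. Draw $g\sim\mathcal N(0,I_{M+n})$ and a uniform $u\in[0,B)^{MN}$.
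> 2. For $t=1,\dots,T$:
>    1. Let $\widetilde S_{t-1}=u+B\lceil(S_{t-1}-u)/B\rceil$, coordinatewise.
>    2. For each cell whose block of $\widetilde S$ has changed (each cell if $t=1$), minimize $\widetilde S_{t-1}(z)-\sigma\langle g,v(z)\rangle$ over the cell to additive error $1/T$. Store the point and its value.
>    3. Play the subspace of the stored point $z_t$ of least value.
>    4. Receive $(x_t,W_t)$, draw $f_t$, and set $S_t=S_{t-1}+f_t$.

### 3.2 Analysis

The proof, in Appendix C, has three steps. First, Cauchy's inequalities show that the estimates are bounded and Lipschitz with absolute constants. Second, Gaussian smoothing bounds the regret by $O(\sqrt T)$ times the Gaussian width of $v(\mathcal K)$, which is $O(\sqrt{n\log(\kappa d)})$. Third, an estimate costs $2^n\operatorname{poly}(d)$ per cell in expectation, and the rounded vector moves only $O(MN^2\sqrt T)$ times in expectation.

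**Theorem 3.1 (Exact comparator in linear time).** *Algorithm 1 with the estimates (1) satisfies*
$$\mathbb E\sum_{t=1}^T\ell_t(P_t)-C_{\rm WLRA}\le O\Big(W\sqrt{k(d-k)\,T\log(\kappa d)}\Big).$$
*Its expected total running time in the exact-real model is at most*
$$(C\kappa n)^{n/2}\Big(T+\sqrt T(\log T)^{Cn}\Big)\le T\cdot\kappa^{n/2}d^{O(n)} .$$

The first time bound is smaller than that of [GLWZ26, Theorem 4.1] for all $d,k,\kappa$ once $T$ exceeds an absolute constant. Remark C.6 gives the version for rational inputs and bit operations.

### 3.3 Deferring the Expansion

The implementation above still visits every cell on every round. To avoid this, we expand the loss in the data as well as in $Z$. We round $(x_t,W_t)$ to a coarse grid and sample one monomial in the rounding error. The estimate becomes a scalar multiple of a function from a fixed dictionary, so a round only adds a scalar to one counter. The counters are converted into coefficients when $S_t$ could be about to cross a lattice boundary.

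Let $p$ be the number of reals in one observation. Thus $p=2d$ for diagonal weights and $p=d+\binom{d+1}2$ in general.

**Theorem 3.2 (Input-linear amortized time).** *With the estimates of Appendix D, Algorithm 1 has the regret of Theorem 3.1 and can be run in expected total time*
$$O(pT)+\sqrt T\,(\kappa d\log T)^{O(n+p)} .$$
*For diagonal weights this is $O(dT)+\sqrt T(\kappa d\log T)^{O(k(d-k))}$.*

## 4 Optimality of the Exponential Factor

We state the lower bound along sequences of parameters, so that it covers all ranks and condition numbers. A *parameter family* is a sequence of integer triples $(d_i,k_i,\kappa_i)$, computable in time $\operatorname{poly}(i)$, with
$$1\le k_i<d_i,\qquad d_i\to\infty,\qquad\kappa_i\ge2,\qquad k_i(d_i-k_i)\log(\kappa_id_i)=\Theta(i).$$
The last condition prevents large gaps between instance sizes. For example, one may take $k=1$ or $k=\lfloor d/2\rfloor$, with $\kappa=2$ or $\kappa=2^d$.

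**Theorem 4.1 (Lower bound).** *Assume randomized ETH, and fix $\alpha,b>0$ and a parameter family. No learner has both of the following guarantees on this family, for all $T$ and all oblivious streams whose entries are $\tau$-bit rationals:*

- *expected regret at most $W(\kappa d)^bT^{1-\alpha}$;*
- *expected bit complexity $(\kappa d)^{o(k(d-k))}(T\tau)^b$.*

*If $\kappa_i\le d_i^{O(1)}$, this holds even for diagonal weights with diagonal entries in $[W/2,W]$.*

The reduction, in Appendix E, stores a truth assignment in the entries of a chart matrix. It arranges that each constraint involves one row or one column. For small $\kappa$, finite differences in the weights turn losses into polynomials that test these constraints. For large $\kappa$, a single nondiagonal weight matrix penalizes a thin slab of subspaces. We do not determine the best dependence on large $\kappa$ for diagonal weights.

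## AI Disclosure

This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

## Appendix A: Related Work

**Online subspace learning and clustering.** Without weights the loss is linear in $P$, and efficient algorithms with optimal regret are known [WK08, NKW16]. The closest work to ours is [GLWZ26], from which we take the model, the charts, and the online-to-offline step. It builds on the treatment of online $k$-means in [CGKR21], which has a similar split between a fine grid for exact regret and a faster method for $(1+\varepsilon)$-regret.

**Perturbed leaders.** Rounding to a shifted lattice is due to Kalai and Vempala [KV05]. Linear perturbations for nonconvex Lipschitz losses were analyzed in [AGH19, SN20]; see also [CPT26]. The bound of [SN20] is of order $m^{3/2}\sqrt T$ in dimension $m$, and it assumes an optimization oracle that is called on every round. Our regret analysis adapts the Gaussian smoothing of [ALST14], using the soft-maximum and integration-by-parts calculation familiar from Gaussian comparison inequalities [Cha05]. We use these ideas as tools. Our contribution is the resulting complexity bounds for WLRA.

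**Series expansions and algebraic solvers.** Sampling a Taylor term of random degree is a standard way to obtain unbiased estimates, used in online learning in [CSS11]. Grouping nearby data around a common expansion point is the principle of multipole methods [GR87]. Solvers for polynomial systems were applied to offline WLRA with structured weights in [RSW16].

**Hardness.** Gillis and Glineur [GG11] prove NP-hardness for positive weights, and [RSW16] give a conditional exponential lower bound in terms of the structure of the weight matrix. Packing logarithmically many bits into each variable is the usual route to superexponential ETH bounds [LMS11]. Our row–column–row wiring is the classical three-phase routing on product graphs; see [ACG94].

## Appendix B: Preliminaries

**Notation and model.** Unmarked norms are Euclidean or operator norms. Transposes of complex matrices are taken without conjugation. We use $d\le n+1$ and $\binom dk\le2^{d-1}\le2^n$.

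As in [GLWZ26], real arithmetic and sampling have unit cost; our samples include uniform and Gaussian scalars. Theorem 3.2 also rounds numbers of magnitude $\operatorname{poly}(\kappa d)$ to integers. A play is a stored basis, rewritten only when it changes. In the bit model the basis is rational.

**Charts.** The bounded charts cover the Grassmannian [GLWZ26, Lemma D.1]. Indeed, normalize a basis by a $k\times k$ submatrix of largest absolute determinant and apply Cramer's rule.

**Two formulas for the loss.** Write $\ell(P;x,H)$ for the loss on a vector $x$ with weight matrix $H\succ0$. Let the columns of $X$ be a basis of the range of $P$, and those of $V$ a basis of its kernel. Then
$$\ell(P;x,H)=x^\top Hx-x^\top HX(X^\top HX)^{-1}X^\top Hx=x^\top V(V^\top H^{-1}V)^{-1}V^\top x. \tag{2}$$
The first formula is least squares. The second holds because $H^{1/2}X$ and $H^{-1/2}V$ span orthogonal complements.

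**Theorem B.1 ([Ren92, Theorem 1.1]).** *Real feasibility of $s$ polynomial equations and inequalities of degree at most $\Delta\ge2$ in $m$ variables can be decided with $(s\Delta)^{O(m)}$ arithmetic operations and comparisons. For $\tau$-bit integer coefficients, $\operatorname{poly}(\tau)(s\Delta)^{O(m)}$ bit operations suffice.*

**Randomized ETH.** The hypothesis states that, for some $c>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{c\nu})$. By sparsification [IPZ01], this is equivalent to the usual formulation in terms of variables.

## Appendix C: The Lazy Polynomial Leader

We prove Theorem 3.1. We first control the estimates, then bound the regret, and finally count operations.

### C.1 Holomorphic extension and valid estimates

Let $\mathcal L(X,x,H)$ be the middle expression in (2), viewed as a rational function of complex $X$, complex $x$, and complex symmetric $H$.

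**Lemma C.1.** *Let $X_0,x_0,H_0$ be real, with $X_0^\top X_0\succeq I$, $\|x_0\|\le1$, and $\kappa^{-1}I\preceq H_0\preceq I$. Suppose*
$$\|X-X_0\|\le\frac1{4\sqrt\kappa},\qquad\|x-x_0\|\le\frac1{10},\qquad\|H-H_0\|\le\frac1{10\kappa}.$$
*Then $X^\top HX$ is invertible and $|\mathcal L(X,x,H)|\le10$.*

*Proof.* Put $G=X_0^\top H_0X_0\succeq\kappa^{-1}I$ and $Q=H_0^{1/2}XG^{-1/2}$. Then $Q$ is within $1/4$ of a real matrix with orthonormal columns. Write $H=H_0^{1/2}(I+R)H_0^{1/2}$ and $y=H_0^{1/2}x$, so that $\|R\|\le0.1$ and $\|y\|\le1.1$. We have
$$\|Q^\top(I+R)Q-I\|\le\tfrac12+\tfrac1{16}+\tfrac1{10}\cdot\tfrac{25}{16}=\tfrac{23}{32}.$$
Hence $Q^\top(I+R)Q=G^{-1/2}X^\top HXG^{-1/2}$ has an inverse of norm at most $32/9$. Since $\mathcal L(X,x,H)=\mathcal L(Q,y,I+R)$, its modulus is at most $1.1^3+1.1^4\cdot\frac{25}{16}\cdot\frac{32}9<10$. ∎

Call $f_1,\dots,f_T$ *valid estimates* if they are drawn independently of each other and of $(g,u)$, are polynomials of degree at most $D$ on each cell, and satisfy:

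- **(E1)** $|f_t(c,Z)|\le40$ for every outcome, every cell $c$, and all complex $Z$ with $\|Z\|_F\le2\sqrt n$.
- **(E2)** $|\mathbb Ef_t(z)-\ell_t(z)|\le40/T$ for all $z\in\mathcal K$.

**Lemma C.2.** *The estimates (1) are valid. Every valid estimate has coefficients of magnitude at most $40$ and satisfies $|f_t(z)-f_t(z')|\le60\|v(z)-v(z')\|$ on $\mathcal K$.*

*Proof.* If $\|Z\|_F\le4\sqrt n$, then $\|hZ\|\le1/(4\sqrt\kappa)$. By Lemma C.1, $\ell_t(c,\cdot)$ is holomorphic and bounded by $10$ on this complex ball. Cauchy's inequality on complex lines through $0$ gives $|\ell_{t,j}(c,Z)|\le10\cdot2^{-j}$ for $\|Z\|_F\le2\sqrt n$. Without the cutoff at $D$, the estimate is therefore unbiased and bounded by $20$. The cutoff introduces bias at most $20\cdot2^{-D-1}\le10/T$.

Now assume (E1). Cauchy's inequality on the unit polydisc bounds the coefficients by $40$. The ball in (E1) contains the ball of radius $\sqrt n$ about each point of $[-1,1]^n$. So within a cell, $f_t$ is $40$-Lipschitz in $Z/\sqrt n$. Points in different cells have $\|v(z)-v(z')\|\ge\sqrt2$, and their values differ by at most $80<60\sqrt2$. ∎

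### C.2 Regret

For continuous $F:\mathcal K\to\mathbb R$, define
$$\Phi(F)=\mathbb E_g\min_{z\in\mathcal K}\{F(z)-\sigma\langle g,v(z)\rangle\},\qquad w=\mathbb E_g\max_{z\in\mathcal K}\langle g,v(z)\rangle .$$
Maximizing separately over $c$ and $Z$ gives $w\le\sqrt{2\log M}+\sqrt n$.

**Lemma C.3.** *If $|f(z)-f(z')|\le L\|v(z)-v(z')\|$ on $\mathcal K$, then*
$$\Phi(F)-\Phi(F-f)\le\Phi(F+f)-\Phi(F)+L^2w/\sigma .$$

*Proof.* Fix a finite set $\mathcal K'\subset\mathcal K$ and $\lambda>0$, and put
$$\phi(s)=-\frac1\lambda\,\mathbb E_g\log\sum_{z\in\mathcal K'}\exp\big(-\lambda[F(z)+sf(z)-\sigma\langle g,v(z)\rangle]\big).$$
Give $\mathcal K'$ the distribution proportional to the summands, and let $\bar v$ be the mean of $v$ under it. Writing variances in terms of two independent samples shows that $\operatorname{Var}(f)\le L^2\operatorname{tr}\operatorname{Cov}(v)$.

We have $\partial\bar v_i/\partial g_i=\lambda\sigma\operatorname{Var}(v_i)$, so Gaussian integration by parts gives
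$$\lambda\sigma\,\mathbb E_g\operatorname{tr}\operatorname{Cov}(v)=\mathbb E_g\langle g,\bar v\rangle\le w.$$
Thus $-\phi''(s)=\lambda\,\mathbb E_g\operatorname{Var}(f)\le L^2w/\sigma$ for all $s$. It follows that $2\phi(0)-\phi(1)-\phi(-1)\le L^2w/\sigma$. Let $\lambda\to\infty$, and then let $\mathcal K'$ increase to a dense subset of $\mathcal K$. Both limits pass through the expectation by dominated convergence. ∎

**Lemma C.4.** *With any valid estimates, Algorithm 1 has expected regret at most $(120w+2)\sqrt T+81$.*

*Proof.* Condition on $f_1,\dots,f_T$. The point $z_t$ minimizes $A=\widetilde S_{t-1}-\sigma\langle g,v\rangle$ to within $1/T$. Therefore
$$f_t(z_t)=A(z_t)-(A-f_t)(z_t)\le\min A-\min(A-f_t)+1/T.$$
Average over $g$ and apply Lemma C.3 with $L=60$:
$$\mathbb E_gf_t(z_t)\le\Phi(\widetilde S_{t-1}+f_t)-\Phi(\widetilde S_{t-1})+60w/\sqrt T+1/T.$$

For every $t$, the vector $\widetilde S_t-S_t$ has the same law as $u$. Put $\Psi(S)=\mathbb E_u\Phi(S+u)$. Averaging over $u$ turns the difference above into $\Psi(S_t)-\Psi(S_{t-1})$, which telescopes.

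As a function on $\mathcal K$, $u$ is bounded in magnitude by $BN=\sqrt T$. Let $z^\star$ represent an optimal subspace for the true losses. Then $\Psi(S_T)\le S_T(z^\star)+\sqrt T$ and $\Psi(0)\ge-\sigma w-\sqrt T$. Hence
$$\mathbb E_{g,u}\sum_tf_t(z_t)\le\sum_tf_t(z^\star)+(120w+2)\sqrt T+1.$$
Now average over the estimates. Both $z_t$ and $z^\star$ are independent of $f_t$. By (E2), replacing $f_t$ with $\ell_t$ on both sides costs at most $80$ in total. ∎

### C.3 Putting the components together

**Lemma C.5.** *Let $Q$ be a polynomial of degree at most $D$ in $n$ variables, whose coefficients have absolute sum at most $R\ge1$. A point that minimizes $Q$ on $[-1,1]^n$ to within $1/T$ can be found with $(D+1)^{O(n)}\log(RT)$ operations.*

*Proof.* A box $\prod_i[a_i,b_i]$ contains a point with $Q\le y$ exactly when the system
$$Q(Z)\le y,\qquad\sum_i\big((Z_i-a_i)(b_i-Z_i)-Z_i'^{\,2}\big)^2=0$$
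has a real solution $(Z,Z')$. This system has two constraints and $2n$ variables, so Theorem B.1 decides it in time $(D+1)^{O(n)}$.

Binary search gives $y\in[\min Q,\min Q+1/(2T)]$. Repeatedly halve the box, keeping a half that meets $\{Q\le y\}$, until all sides are at most $1/(2TDR)$. On the cube, $Q$ is $DR$-Lipschitz in the maximum norm, so the center of the last box is a suitable point. We used $O(n\log(DRT))$ tests. ∎

**Proof of Theorem 3.1.** The regret bound follows from Lemmas C.2 and C.4, since $\log M=O(n\log(\kappa d))$. Undoing the normalization multiplies it by $W$.

*Cost of the estimates.* In one cell, split $X^\top W_tX=G_0+G_1+G_2$ and $X^\top W_tx_t=b_0+b_1$ into homogeneous parts in $Z$. The homogeneous parts $a_i$ of the least-squares coefficient vector satisfy
$$a_i=G_0^{-1}(b_i-G_1a_{i-1}-G_2a_{i-2}),\qquad\ell_{t,j}=\mathbf 1_{j=0}\,x_t^\top W_tx_t-b_0^\top a_j-b_1^\top a_{j-1},$$
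where undefined terms are zero. With monomial indices tabulated in advance, computing $\ell_{t,j}$ and adding it to $S$ takes $\operatorname{poly}(d)\binom{n+j}{n}$ operations. Since
$$\sum_{j\ge0}2^{-j-1}\binom{n+j}n=2^n,$$
the expected cost over all cells and rounds is $M2^n\operatorname{poly}(d)\,T$. This also covers selecting the best stored point on each round.

*Cost of the optimizations.* We maintain $\widetilde S$ by moving a coordinate one lattice step whenever the corresponding coordinate of $S$ crosses a lattice point. A coordinate of $S$ moves by at most $40$ per round, independently of $u$. The expected total number of crossings is therefore at most
$$40MNT/B=40MN^2\sqrt T.$$
Each crossing triggers at most one call to Lemma C.5, and there are $M$ initial calls.

The number of calls does not depend on $g$. In every call we may take $R=N(40T+B)+\sigma\|g\|_1$ with the norm restricted to the $n+1$ coordinates of $g$ used by that cell. By Jensen's inequality, $\mathbb E\log(RT)=O(nD)$. The optimizations and the initialization thus cost $M\sqrt T(D+1)^{O(n)}$ in expectation.

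Adding the two costs gives the first time bound. The second follows from $(\log T)^m\le(2m)^m\sqrt T$ with $m=Cn$. ∎

**Remark C.6 (Bit complexity).** If the inputs, $W$, and $\kappa$ are $\tau$-bit rationals, Theorem 3.1 holds in the bit model with an extra factor $\operatorname{poly}(\tau,d,\log T)$ in the time. Three changes suffice.

1. Round the coefficients of (1) to multiples of $\eta$, the largest power of two with $\eta N(2\sqrt n)^D\le1/T$. The slack in the proof of Lemma C.2 preserves (E1) and (E2).
2. Round $B$ up to a power of two, and draw each coordinate of $u$ uniformly from $\eta\mathbb Z\cap[0,B)$. Then $\widetilde S_t-S_t$ still has the law of $u$, and the crossing bound still holds.
3. Sample the coefficients of $\sigma\langle g,v\rangle$ to accuracy $1/((n+1)T)$. The play is then a $3/T$-approximate minimizer of the exact objective.

The recurrence for $\ell_{t,j}$ involves rationals of length $\operatorname{poly}(\tau,d,D)$, and the bit version of Theorem B.1 applies in Lemma C.5.

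## Appendix D: Deferred Expansion

We prove Theorem 3.2. We first construct valid estimates from a fixed dictionary, and then bound how often they must be expanded.

Let $\theta_t\in[-1,1]^p$ list the entries of $x_t$ and the free entries of $W_t$. Put $r=1/(20\kappa d)$, and let $\bar\theta_t$ be a nearest point of the grid $\frac r{2p}\mathbb Z^p$. Expand $\mathcal L$ jointly in the data and in $Z$:
$$\ell_t(c,Z)=\sum_{\beta\in\mathbb Z_{\ge0}^p}\ \sum_{j\ge0}\Lambda_{\bar\theta_t,\beta,j}(c,Z)\,(\theta_t-\bar\theta_t)^\beta. \tag{3}$$
Here $\Lambda_{\bar\theta,\beta,j}$ is homogeneous of degree $j$ in $Z$ and depends on the data only through $\bar\theta$. Draw independent geometric variables $\beta_1,\dots,\beta_p,j$ with joint law
$$\omega(\beta,j)=2^{-j-1}\Big(1-\frac1{2p}\Big)^p(2p)^{-|\beta|}.$$
Set $f_t=0$ if any of them exceeds $D$. Otherwise set
$$f_t=\frac{(\theta_t-\bar\theta_t)^\beta}{\omega(\beta,j)}\,\Lambda_{\bar\theta_t,\beta,j}. \tag{4}$$

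**Lemma D.1.** *The estimates (4) are valid.*

*Proof.* Every point of the complex polydisc of radius $r$ about $\bar\theta_t$ is entrywise within $1/(10\kappa d)$ of $\theta_t$. So Lemma C.1 applies on the product of this polydisc with the ball $\|Z\|_F\le4\sqrt n$. For $\|Z\|_F\le2\sqrt n$, the series (3) converges and Cauchy's inequalities give
$$|\Lambda_{\bar\theta_t,\beta,j}(c,Z)|\le10\,r^{-|\beta|}2^{-j}.$$
Also $|(\theta_t-\bar\theta_t)^\beta|\le(r/2p)^{|\beta|}$ and $\omega(\beta,j)\ge2^{-j-2}(2p)^{-|\beta|}$. Without the cutoff, the estimate is therefore unbiased and bounded by $40$. The cutoff has probability at most $2^{-D-1}+p(2p)^{-D-1}\le1/T$, which gives (E2). ∎

Keep one counter for each triple $(\bar\theta,\beta,j)$ that survives the cutoff. On round $t$, add the scalar in (4) to its counter. A *flush* adds the corresponding multiples of the functions $\Lambda$ to the stored coefficient vector, clears the counters, and updates $\widetilde S$ and the play.

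Let $s_t=\min_i\operatorname{dist}(S_{t,i},\,u_i+B\mathbb Z)$. We flush at time $0$. After a flush at the end of round $t$, we compute $s_t$ and schedule the next flush for the end of round $t+\Delta$, where $\Delta=\max\{1,\lfloor s_t/80\rfloor\}$.

**Lemma D.2.** *This schedule produces the plays of Algorithm 1. The expected number of flushes is at most $2+400MN^2\sqrt T\log T$.*

*Proof.* For $t<t'<t+\Delta$ we have $\|S_{t'}-S_t\|_\infty\le40(\Delta-1)<s_t$. Hence $\widetilde S_{t'}=\widetilde S_t$, which proves the first claim.

Next, $s_t\le160\Delta$, so $s_{t'}\le200\Delta$ whenever $t\le t'<t+\Delta$. Charge the flush at $t$ equally to these $\Delta$ rounds. Each is charged at most $\min\{1,200/s_{t'}\}$. Allowing for the last flush, there are at most $1+\sum_{t=0}^{T-1}\min\{1,200/s_t\}$ flushes.

For fixed $t$, the vector $S_t$ is independent of $u$. A union bound gives $\Pr[s_t\le s]\le2MNs/B$. Therefore
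$$\mathbb E\min\{1,200/s_t\}\le\frac1T+\int_{1/T}^1\frac{400MN}{By}\,dy=\frac1T+\frac{400MN\log T}B .$$
Sum over $t$ and substitute $B=\sqrt T/N$. ∎

**Proof of Theorem 3.2.** Lemmas C.4 and D.1 give the regret. Outside the flushes, a round takes $O(p+|\beta|+j)$ operations, which is $O(p)$ in expectation.

There are at most $(4p/r+3)^p(D+1)^{p+1}$ counters. For a nonzero counter and a cell, we obtain $\Lambda$ by evaluating $\mathcal L$ in power series in $n+p$ variables, discarding exponents above $D$. The constant term of $X^\top HX$ is invertible by Lemma C.1, so the inverse is a Neumann series with at most $(n+p)D+1$ terms. This takes $(D+1)^{O(n+p)}$ operations.

Apart from optimization, a flush thus costs $(\kappa d\log T)^{O(n+p)}$. Multiply by the bound of Lemma D.2. The lattice steps and optimizations are counted exactly as in the proof of Theorem 3.1. For diagonal weights, $p=2d\le4n$. ∎

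## Appendix E: Lower Bound

We first express satisfiability through tests on the rows and columns of a matrix. We then implement the tests by losses, separately for small and large $\kappa$, and finish with an online-to-offline argument.

### E.1 Row and column tests

A *test* $e$ on $Z\in\mathbb R^{(d-k)\times k}$ consists of a linear form $\chi_e$ and a set $I_e\subseteq\{0,\dots,q^2-1\}$. The form is either one entry $Z_a$, or $Z_a+qZ_{a'}$ for distinct positions $a,a'$ in a common row or column. The distance to an empty set is infinite.

**Lemma E.1.** *Let $\lambda\ge1$ be an integer and $q=2^{9\lambda}$. From a 3-CNF formula with at most $\lambda n$ clauses, one can construct at most $n^2$ tests in time $\operatorname{poly}(n,q)$ such that:*

1. *If the formula is satisfiable, some $Z$ with entries in $\{0,\dots,q-1\}$ has $\chi_e(Z)\in I_e$ for all $e$.*
2. *Otherwise, every real $Z$ has $\operatorname{dist}(\chi_e(Z),I_e)>1/(4q)$ for some $e$.*

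*Proof.* Place at most $\lambda$ clauses at each position. For each occurrence of a variable in a clause, store a bit at that clause's position. Link the occurrences of each variable in a directed cycle. It remains to force linked bits to agree.

Form a bipartite multigraph on two copies of the row set. Each link gives an edge from the row of its tail to the row of its head. The maximum degree is at most $3\lambda k$. By König's theorem there is a proper edge coloring with $3\lambda k$ colors, and it can be found in polynomial time. Assign $3\lambda$ colors to each column.

Consider a link from $(i,j)$ to $(i',j')$ whose color belongs to column $j''$. Store one new bit at $(i,j'')$ and one at $(i',j'')$. Require consecutive bits to agree along
$$(i,j),\ (i,j''),\ (i',j''),\ (i',j').$$
Each position now holds at most $9\lambda$ bits, which we read as an integer in $\{0,\dots,q-1\}$. Every clause or equality involves one position, or two positions in a common row or column.

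Create one test for each position and one for each such unordered pair. Let $I_e$ list the values of $\chi_e$, on entries from $\{0,\dots,q-1\}$, that meet the requirements on those positions. This gives (1).

For (2), suppose $Z$ is within $1/(4q)$ on every test. Round it to the nearest integer matrix $Z'$, whose entries lie in $\{0,\dots,q-1\}$. Each $\chi_e(Z')$ is an integer within $(q+2)/(4q)<1$ of $I_e$, so it belongs to $I_e$. Base-$q$ digits are unique, so $Z'$ encodes a satisfying assignment. ∎

A *gap instance* for a formula consists of a finitely supported rational distribution on rational examples $(x,H)$ with $\|x\|\le1$, together with rationals $\vartheta$ and $\gamma>0$. Its mean loss $\bar\ell$ must satisfy $\min_P\bar\ell(P)\le\vartheta$ if the formula is satisfiable, and $\min_P\bar\ell(P)\ge\vartheta+\gamma$ otherwise.

Below, $P(Y)$ is the projector onto the span of $\binom{I_k}{Y}$. Both constructions use the penalty
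$$\pi(P)=\sum_{j\le k}\ell(P;e_j,I).$$
This is the sum of the squared sines of the principal angles between $P$ and $P(0)$. For $P=P(Y)$, the sum of their squared tangents is $\|Y\|_F^2$. Consequently
$$\pi(P(Y))\le\|Y\|_F^2,\qquad\pi(P)\le\tfrac12\ \Longrightarrow\ P=P(Y)\text{ with }\|Y\|_F^2\le2\pi(P). \tag{5}$$

### E.2 Diagonal weights of ratio two

**Lemma E.2.** *The tests of Lemma E.1 yield, in time $\operatorname{poly}(n,q)$, a gap instance with $\gamma\ge(nq)^{-O(q^6)}$. Its weight matrices are diagonal and satisfy $\frac12I\preceq H\preceq I$.*

*Proof.* Put $m=q^2$, $K=nq^2$, and $\rho=K^{-6m}$, and note that $q\ge512$. We associate with $Y$ the matrix $Z_{ij}=Y_{ij}^2/\rho^4$. Let $U$ and $V$ be orthonormal bases of the range and kernel of $P$.

*Step 1: each test is close to an eigenvalue.* For a test $\chi_e(Z)=\sum_ib_iZ_{ij}$ in column $j$, including the single-entry tests, set
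$$A_e=\operatorname{diag}\big(I_k-e_je_j^\top,\ \operatorname{diag}(b)\big),\qquad\Gamma_e(P)=U^\top A_eU.$$
For a test $\chi_e(Z)=\sum_ja_jZ_{ij}$ in row $i$, set
$$A_e=\operatorname{diag}\big(\operatorname{diag}(a),\ I_{d-k}-e_ie_i^\top\big),\qquad\Gamma_e(P)=V^\top A_eV.$$
Each $\Gamma_e(P)$ has at most $n$ eigenvalues, all in $[0,q]$.

Suppose $P=P(Y)$ and $\epsilon:=q\|Y\|_F^2\le1/2$. We claim that the least eigenvalue of $\Gamma_e(P)$ is at most $\epsilon$ and lies within $3\epsilon^2$ of $\rho^4\chi_e(Z)$, and that all others lie within $\epsilon$ of $1$.

The kernel of $P(Y)$ is spanned by $\binom{-Y^\top}{I}$, so by symmetry it suffices to treat a column test. In a suitable basis,
$$\Gamma_e(P)=(I+Y^\top Y)^{-1/2}\,(I-e_je_j^\top+E)\,(I+Y^\top Y)^{-1/2},\qquad E=Y^\top\operatorname{diag}(b)Y.$$
Here $0\preceq E\preceq\epsilon I$ and $E_{jj}=\rho^4\chi_e(Z)$. Take a unit vector whose component orthogonal to $e_j$ has length $r$. The quadratic form of the middle matrix on this vector is at least
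$$r^2+(1-r^2)E_{jj}-2\epsilon r\ \ge\ E_{jj}+r^2/2-2\epsilon r\ \ge\ E_{jj}-2\epsilon^2.$$
So the least eigenvalue of the middle matrix lies in $[E_{jj}-2\epsilon^2,E_{jj}]$. By Weyl's inequality the others lie in $[1,1+\epsilon]$. By the min–max principle, the outer factors multiply each ordered eigenvalue by a number in $[1-\epsilon,1]$. This proves the claim.

*Step 2: a polynomial objective with a gap.* Define
$$\varphi_e(z)=(1-z)^{4m}\prod_{c\in I_e}(z/\rho^4-c)^2,\qquad\Theta(P)=\rho^{-3}\pi(P)+\sum_e\operatorname{tr}\varphi_e(\Gamma_e(P)).$$
Every term of $\Theta$ is nonnegative for every $P$.

If the formula is satisfiable, take $Z$ from Lemma E.1 and $Y_{ij}=\rho^2\sqrt{Z_{ij}}$. Then $\epsilon\le K\rho^4$, and the penalty term is at most $K\rho$. For the least eigenvalue $z$ of $\Gamma_e$, the number $z/\rho^4$ is within $3K^2\rho^4\le\rho$ of $I_e$. Hence $\varphi_e(z)\le\rho^2K^{2m}\le\rho$. Any other eigenvalue contributes at most $\epsilon^{4m}(2/\rho^4)^{2m}\le(2K^2\rho^4)^{2m}\le\rho$. Thus
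$$\Theta(P(Y))\le(K+n^3)\rho\le K^{-3m}.$$

If the formula is unsatisfiable, fix any $P$. When $\pi(P)\ge\rho^3$ we have $\Theta(P)\ge1$. Otherwise (5) gives $P=P(Y)$ with $\epsilon\le2q\rho^3$, so $3\epsilon^2/\rho^4\le1/(8q)$. Take the test supplied by Lemma E.1(2). Its least eigenvalue $z$ satisfies $z\le1/2$ and $\operatorname{dist}(z/\rho^4,I_e)\ge1/(8q)$. In both cases,
$$\Theta(P)\ge2^{-4m}(8q)^{-2m}\ge K^{-2m}.$$

*Step 3: from polynomials to resolvents.* For an integer $r\ge0$ and $s>0$, partial fractions give
$$\frac1{r!\,s^r}\sum_{l=0}^r(-1)^l\binom rl\frac1{1+lsz}=\frac{z^r}{\prod_{l=1}^r(1+lsz)}.$$
On $[0,q]$ the right side is within $r^2sq^{r+1}$ of $z^r$. The polynomial $\varphi_e$ has degree at most $6m$ and coefficients of magnitude $K^{O(m^2)}$.

Take $s=K^{-c_1m^2}$ for a sufficiently large absolute integer $c_1$. Then $6msq\le1$, and we obtain rationals $c_{e,l}$ of magnitude $K^{O(m^3)}$ with
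$$\Big|\varphi_e(z)-\sum_{l=0}^{6m}\frac{c_{e,l}}{1+lsz}\Big|\le\frac{K^{-3m}}{n^3}\qquad(0\le z\le q).$$
Replace each $\operatorname{tr}\varphi_e(\Gamma_e)$ by $\sum_lc_{e,l}\operatorname{tr}(I+ls\Gamma_e)^{-1}$. This changes $\Theta$ by at most $K^{-3m}$, uniformly in $P$. A gap of at least $K^{-2m}/2$ remains.

*Step 4: from resolvents to losses.* For $H=\operatorname{diag}(h_1,\dots,h_d)\succ0$, formula (2) gives
$$\operatorname{tr}(U^\top HU)^{-1}=\sum_i\frac{h_i-\ell(P;e_i,H)}{h_i^2},\qquad\operatorname{tr}(V^\top H^{-1}V)^{-1}=\sum_i\ell(P;e_i,H),$$
and also
$$\sum_i\ell(P;e_i,H)/h_i=d-k. \tag{6}$$
Use the first identity with $H=I+lsA_e$ for column tests. Use the second with $H=(I+lsA_e)^{-1}$ for row tests. The objective becomes a known constant plus a signed combination of losses.

Adding a multiple of the left side of (6) for each $H$ makes all coefficients nonnegative and shifts the objective by a known constant. The loss is homogeneous in $H$, so we may halve the matrices used for column tests and double their coefficients. All weight matrices then lie between $\frac12I$ and $I$.

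The coefficients sum to at most $K^{O(m^3)}$. Dividing by their sum gives the distribution and the stated gap. All numbers involved are rationals of length $\operatorname{poly}(n,q)$. ∎

### E.3 Large condition number

**Lemma E.3.** *For $n\ge16$, the tests of Lemma E.1 yield, in time $\operatorname{poly}(n,q)$, a gap instance with $\gamma\ge(nq)^{-O(1)}$. Its weight matrices satisfy $(nq)^{-24}I\preceq H\preceq I$.*

*Proof.* Put $\delta=1/(8nq^2)$, $\zeta=\delta/(8q)$, and $s=2^{-25}n^{-4}q^{-11}$. Write each test as $\chi_e(Z)=b^\top Za$, with integer vectors satisfying $\|a\|,\|b\|\ge1$ and $\|a\|\|b\|\le2q$. Let $\Pi$ be the orthogonal projector onto $a^\perp$.

For every $c\in s\mathbb Z\cap[-2q,2q]$ with $\operatorname{dist}(c,\delta I_e)\ge\zeta$, create an example. Its vector is $x=(0,b/\|b\|^2)$. Its weight matrix is that of the quadratic form on $\mathbb R^k\times\mathbb R^{d-k}$ given by
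$$(\xi,\eta)\mapsto\Big(b^\top\eta-c\,\frac{a^\top\xi}{\|a\|^2}\Big)^2+\|\Pi\xi\|^2+s^2(\|\xi\|^2+\|\eta\|^2).$$
The eigenvalues of this form lie in $[s^2,9q^2]$. There are at most $5n^2q/s$ examples. Let $\Theta(P)$ be $\pi(P)$ plus the sum of their losses.

Consider one example at $P(Y)$ with $\|Y\|\le1$, and put $y=b^\top Ya$. Write the fitting coefficients as $\xi=ta+\xi'$ with $\xi'\perp a$. On the residual $x-(\xi,Y\xi)$, the first term of the form is $r^2$, where
$$r=1-t(y-c)-b^\top Y\xi'.$$
This gives two estimates.

- If $|y-c|\le s$, then $1\le|r|+s|t|+2q\|\xi'\|$. The form is at least $r^2+s^2t^2+\|\xi'\|^2$. By Cauchy–Schwarz, the loss is at least $1/(6q^2)$.
- If $|y-c|\ge\zeta$, take $t=1/(y-c)$ and $\xi'=0$. The first two terms vanish and the residual has norm at most $4q/\zeta$. The loss is at most $16s^2q^2/\zeta^2$.

If the formula is satisfiable, take $Y=\delta Z$ with $Z$ from Lemma E.1. Every example is in the second case, so
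$$\Theta(P(Y))\le\delta^2nq^2+80n^2q^3s/\zeta^2\le1/(32q^2).$$

If it is unsatisfiable, fix any $P$. Either $\pi(P)\ge1/2$, or $P=P(Y)$ with $\|Y\|\le1$ by (5). In the latter case, Lemma E.1 applied to $Y/\delta$ gives a test with $\operatorname{dist}(y,\delta I_e)>2\zeta$. Since $|y|\le2q$ and $s\le\zeta$, one of that test's examples has $|y-c|\le s$. Either way, $\Theta(P)\ge1/(6q^2)$.

Divide the new weight matrices by $9q^2$, multiply their coefficients by $9q^2$, and normalize the coefficients to a distribution. The gap is at least $(nq)^{-O(1)}$. Finally, $9q^2/s^2=9\cdot2^{50}n^8q^{24}\le(nq)^{24}$. ∎

### E.4 From gap instances to online learning

**Proof of Theorem 4.1.** Suppose such a learner exists, and take $W=1$. For a large member of the parameter family, choose one of the two constructions.

- If $\kappa\ge n^{48}$, use Lemma E.3 with $\lambda=\lfloor(\log_2\kappa)/432\rfloor$. Then $(nq)^{24}\le\kappa$, so the weights are admissible, and $\gamma\ge\kappa^{-O(1)}$.
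- Otherwise, use Lemma E.2 with $\lambda=\lfloor(\log_2n)/63\rfloor$. Then $q\le n^{1/7}$, so $\gamma\ge2^{-O(n)}$.

For the diagonal statement, always use the second construction. In each case $\lambda=\Omega(\log(\kappa d))$. Given a formula with $\nu$ clauses, we can therefore choose an index $i=\Theta(\nu)$ with $\lambda n\ge\nu$.

Since $d_i\to\infty$, we have $n+\log\kappa=o(\nu)$. Both the construction time and $1/\gamma$ are thus $2^{o(\nu)}$. Run the learner on
$$T=\big\lceil(10(\kappa d)^b/\gamma)^{1/\alpha}\big\rceil=2^{o(\nu)}$$
independent samples from the gap instance. Accept if some play has $\bar\ell(P_t)<\vartheta+\gamma$. An unsatisfiable formula is never accepted.

Each $P_t$ is independent of the $t$-th sample. Comparing with a fixed minimizer of $\bar\ell$, the regret guarantee gives
$$\mathbb E\Big[\min_t\bar\ell(P_t)-\min_P\bar\ell(P)\Big]\le(\kappa d)^bT^{-\alpha}\le\gamma/10.$$
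By Markov's inequality, a satisfiable formula is accepted with probability at least $9/10$.

Sampling and learning take expected time $2^{o(\nu)}$, because $(\kappa d)^{o(n)}=2^{o(\nu)}$. For any fixed $\epsilon>0$, stopping them after $2^{\epsilon\nu}$ steps loses only $o(1)$ in success probability. By (2), the plays can be evaluated in time polynomial in their length and the instance size. We have decided satisfiability with bounded error in time $2^{O(\epsilon\nu)}$ for every $\epsilon>0$, which contradicts randomized ETH. ∎
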